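# A Short Proof of the Denoising Bound for the Rate-Distortion Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Li and Guyot's error bound for denoising by sampling from the rate-distortion posterior. One Gaussian integral and Markov's inequality replace their Craig–Bernstein estimates and their counting argument. We obtain the bound, with the original constants, for a fixed signal in every dimension and for a memoryless source in high dimension. Conditioned on the signal, the bound extends to every source and every dimension. Without some qualification of this kind it is false, as a counterexample shows.

## 1 Introduction

Our aim is a simple and complete proof of Theorem 1 of Li and Guyot [1]. That theorem concerns a denoiser that samples from the optimal rate-distortion channel of the noisy data. It bounds the error, with high probability, in terms of the rate-distortion value $R(\beta)$.

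The argument in [1] applies the Craig–Bernstein inequality twice and takes a union bound over an asymptotic count of pairs. Here we use the fact that the logarithm of the posterior density already contains both the rate and the distortion. Integrating out the noise then gives an exact identity, and there is nothing to count.

The printed statement needs two corrections. First, its condition $\beta>h+2\sigma^2$ should read $1/\beta>h+2\sigma^2$. Second, it leaves the law of the clean signal unspecified, and it does not hold for all laws in all dimensions. The argument in [1] treats the signal as a constant and counts pairs asymptotically, so we prove the bound both for a fixed signal and asymptotically for memoryless sources. We also prove a conditional form for arbitrary sources. Section 4 shows that neither correction can be omitted.

## 2 Background

### 2.1 Batch Denoising

We observe $\mathbf y=\mathbf x^*+\mathbf e\in\mathbb R^n$, where $\mathbf e\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma>0$. The signal $\mathbf x^*$ is either fixed, or random and independent of $\mathbf e$. We write $|\cdot|$ for the Euclidean norm. As in [1, Appendix C], errors and rates are measured per coordinate, so $\|\mathbf v\|^2:=|\mathbf v|^2/n$.

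### 2.2 Rate Distortion

For $\beta>0$, let

$$R(\beta):=\min_{p(\mathbf x|\mathbf y)}\ \tfrac1n I(\mathbf x;\mathbf y)+\beta\,\mathbb E\|\mathbf x-\mathbf y\|^2. \tag{1}$$

As in [1], the minimum is taken to be finite and attained. Let $p^*(d\mathbf x|\mathbf y)$ be a minimizer and $p^*(d\mathbf x)$ its marginal.

For a probability measure $q$, put $Z_q(\mathbf y):=\int\exp(-\beta|\mathbf x-\mathbf y|^2)\,q(d\mathbf x)$, and let $Z:=Z_{p^*}$. The classical characterization of the minimizer [2, 3], which is also the starting point of [1], is

$$p^*(d\mathbf x|\mathbf y)=\frac{\exp(-\beta|\mathbf x-\mathbf y|^2)}{Z(\mathbf y)}\,p^*(d\mathbf x), \tag{2}$$

$$nR(\beta)=\mathbb E[-\ln Z(\mathbf y)]=\min_q\mathbb E[-\ln Z_q(\mathbf y)]. \tag{3}$$

Since $Z_q$ is linear in $q$ and $-\ln$ is strictly convex, all minimizers in (3) give the same $Z_q(\mathbf y)$ almost surely.

The cost incurred on a particular signal is

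$$R(\beta\,|\,\mathbf x^*):=\tfrac1n\,\mathbb E[-\ln Z(\mathbf y)\mid\mathbf x^*].$$

Its average over $\mathbf x^*$ is $R(\beta)$.

## 3 Methods

### 3.1 Proposed approach

The estimate is a draw $\mathbf x\sim p^*(\cdot|\mathbf y)$, and probabilities refer to the joint law of $(\mathbf x^*,\mathbf e,\mathbf x)$. Put

$$a:=2\beta\sigma^2,\qquad \mathbf u:=\mathbf x-\mathbf x^*,\qquad L:=-\ln Z(\mathbf y)-\beta|\mathbf e|^2 .$$

Since $Z\le1$, (3) shows that $L$ is integrable, with

$$\mathbb EL=n\beta\Big(\frac{R(\beta)}\beta-\sigma^2\Big). \tag{4}$$

We compare the error $|\mathbf u|^2$ with $L$, and then compare $L$ with its mean.

### 3.2 Theoretical analysis

**Lemma 1.** $\mathbb E\big[\exp\big(\beta(1-a)|\mathbf u|^2-L\big)\,\big|\,\mathbf x^*\big]=1.$

Lemma 1 makes the first comparison. Appendix A proves it by a single Gaussian integral.

**Lemma 2.** *If $a\le1$, then $\ln\mathbb E[\exp L\mid\mathbf x^*]\le(1+a)\,\mathbb E[L\mid\mathbf x^*]$.*

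Lemma 2 makes the second comparison for an arbitrary source. It is needed only for the extension (iii) below, and Appendix B proves it.

**Theorem 1.** *Let $\eta>0$ and $0<h\beta<1$, and suppose that $\alpha:=\frac{2\sigma^2}{1/\beta-h}<1$. The inequality*

$$\|\mathbf x-\mathbf x^*\|^2\le\frac{1+\alpha}{1-\alpha}\Big(\frac{R(\beta)}\beta-\sigma^2\Big)+\frac{2\ln\frac1\eta}{n\beta(1-\alpha)} \tag{5}$$

*holds with probability at least $1-2\eta$ in each of the following cases:*

- *(i) for every $n$, if $\mathbf x^*$ is a fixed vector;*
- *(ii) for all sufficiently large $n$, if the coordinates of $\mathbf x^*$ are i.i.d. with a law that does not depend on $n$;*
- *(iii) for every $n$ and every law of $\mathbf x^*$, if $R(\beta)$ is replaced by $R(\beta\,|\,\mathbf x^*)$.*

*Moreover, for every $n$ and every law of $\mathbf x^*$,*

$$\mathbb E\|\mathbf x-\mathbf x^*\|^2\le\frac1{1-2\beta\sigma^2}\Big(\frac{R(\beta)}\beta-\sigma^2\Big). \tag{6}$$

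Appendix C contains the proof. Inequality (5) is the bound of [1, Theorem 1]. Inequality (6) improves the mean bound [1, (9)]: the leading constant is smaller and there is no remainder term.

In case (i) the proof shows more, namely that $p^*$ is the point mass at $\mathbf x^*$. For $\eta\le1$, (5) then holds simultaneously for every $\mathbf y$ and every possible draw. Cases (ii) and (iii) allow a nondegenerate posterior.

**When does conditioning change nothing?** If $R(\beta\,|\,\mathbf x^*)$ is constant, it equals $R(\beta)$, and (iii) gives (5) unchanged in every dimension. This happens for symmetric sources. If an isometry $T$ preserves the law of $\mathbf x^*$, the uniqueness of $Z$ gives $Z\circ T=Z$, and hence $R(\beta\,|\,T\mathbf x^*)=R(\beta\,|\,\mathbf x^*)$. Examples are the uniform laws on a sphere, on the vertices of a cube, and on the cyclic shifts of an image.

## 4 Counterexamples

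The condition $\alpha<1$ is equivalent to $1/\beta>h+2\sigma^2$, and it is necessary. At $\alpha=1$ the right side of (5) is undefined. For $\alpha>1$ it tends to $-\infty$ as $\eta\to0$, so the claim fails for every source. The condition printed in [1] permits this: $\beta=2$ and $h=\sigma^2=\frac14$ give $\alpha=2$.

Even when $\alpha<1$, the unconditional bound cannot hold for all sources and dimensions.

**Theorem 2.** *Let $2\beta\sigma^2<1$, $A\ge1$ and $C\ge0$. For every sufficiently large $n$ there is a bounded source on $\mathbb R^n$ with i.i.d. coordinates such that*

$$\Pr\Big[\|\mathbf x-\mathbf x^*\|^2>A\Big(\frac{R(\beta)}\beta-\sigma^2\Big)+\frac Cn\Big]\ge1-\exp\Big(-\frac1{2A}\Big).$$

Appendix D gives the construction. To contradict the unconditional bound, take $A=\frac{1+\alpha}{1-\alpha}$, choose $2\eta<1-\exp(-\frac1{2A})$, and set $C=\frac{2\ln(1/\eta)}{\beta(1-\alpha)}$. Larger constants would not help. The source has rare spikes that the optimal channel ignores, and the average $R(\beta)$ understates the error on the signals that contain one.

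## 5 Related Work

The bound (5) is due to Li and Guyot [1], whose argument follows Barron's analysis of complexity regularization [4]. We know of no other proof of it. That argument computes moments as if $\mathbf x$ were independent of the noise, and it identifies the error with its mean. Lemmas 1 and 2 avoid both steps.

The idea behind Lemma 1 is the standard PAC-Bayesian change of measure. The closest results are Zhang's exponential inequality [5, Lemma 2.1 and Theorem 2.1], which also yields (6), and the single-draw bounds in [6, Theorem 2.7] and [7]. What we use in addition is that, for the prior $p^*$, the mean of the resulting complexity term is exactly (4).

Lemma 2 is a three-point instance of Chen's convexity of $\lambda\mapsto\lambda^{-1}\ln\mathbb E\exp(\lambda F)$ for a convex function $F$ of a Gaussian vector [8]. We prove the instance directly, using Chen's method of combining drifts in the Borell–Boué–Dupuis formula [9, 10, 11].

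Related guarantees for denoising by lossy codes appear in [12] and [13]. They concern codes rather than a draw from (2).

## 6 Conclusions and Future work

For a fixed signal the denoising bound follows from one Gaussian identity, and for a memoryless source it needs only Markov's inequality and the law of large numbers in addition. For a general source it holds with the same constants once the cost is conditioned on the signal.

All of these bounds require $2\beta\sigma^2<1$ and deteriorate near that threshold. We have not addressed bounds that remain useful at $2\beta\sigma^2=1$.

## References

[1] Q. Li and C. Guyot. Batch denoising via Blahut-Arimoto. *NeurIPS Workshop on Score-Based Methods*, 2022.

[2] I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9:57–71, 1974.

[3] Y. Yang, S. Eckstein, M. Nutz, and S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. *NeurIPS*, 2023.

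[4] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576, 1991.

[5] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

[6] P. Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216, 2021.

[7] A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.

[8] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.

[9] C. Borell. Diffusion equations and geometric inequalities. *Potential Analysis*, 12:49–71, 2000.

[10] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26(4):1641–1659, 1998.

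[11] Y. Hariya and S. Watanabe. The Boué–Dupuis formula and the exponential hypercontractivity in the Gaussian space. arXiv:2110.14852, 2021.

[12] A. Zafari, X. Chen, and S. Jalali. Zero-shot denoising via neural compression: Theoretical and algorithmic framework. arXiv:2506.12693, 2025.

[13] D. Song, A. Özgür, and T. Weissman. The performance of compression-based denoisers. arXiv:2512.14539, 2025.

## A Proof of Lemma 1

*Proof.* Fix $\mathbf x^*$. Since $\mathbf x-\mathbf y=\mathbf u-\mathbf e$, formula (2) reads

$$p^*(d\mathbf x|\mathbf y)=\exp\big(L+2\beta\langle\mathbf u,\mathbf e\rangle-\beta|\mathbf u|^2\big)\,p^*(d\mathbf x). \tag{7}$$

The term $L$ cancels, so by Tonelli's theorem the expectation in the lemma equals

$$\int\mathbb E_{\mathbf e}\exp\big(2\beta\langle\mathbf u,\mathbf e\rangle-a\beta|\mathbf u|^2\big)\,p^*(d\mathbf x).$$

For fixed $\mathbf u$, the variable $2\beta\langle\mathbf u,\mathbf e\rangle$ is centered Gaussian with variance $2a\beta|\mathbf u|^2$. The integrand is therefore $1$. □

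## B Proof of Lemma 2

We use the Borell–Boué–Dupuis formula in the form of [11, Proposition 3.1]. Let $B$ be a standard Brownian motion in $\mathbb R^n$, and let $f$ be measurable with $f(B_1)$ and $\exp f(B_1)$ integrable. Then

$$\ln\mathbb E\exp f(B_1)=\sup_v\mathbb E[f(B_1+V)-K],\qquad V:=\int_0^1v_s\,ds,\quad K:=\frac12\int_0^1|v_s|^2ds, \tag{8}$$

where $v$ ranges over the progressively measurable processes with $\mathbb EK<\infty$.

*Proof.* Fix $\mathbf x^*$ and write $\mathbf e=\sigma B_1$. Integrating (7) gives $L=\ell(B_1)$, where

$$\ell(\mathbf g):=-\ln\int\exp\big(2\beta\sigma\langle\mathbf u,\mathbf g\rangle-\beta|\mathbf u|^2\big)\,p^*(d\mathbf x).$$

This function is finite, and it is concave by Hölder's inequality. It lies above $-\beta\sigma^2|\mathbf g|^2$ and, by concavity, below an affine function. Thus $\ell$ grows at most quadratically and $\exp\ell(B_1)$ is integrable. Since $1/a\ge1$, Jensen's inequality gives

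$$\mathbb E\exp\Big(-\frac{\ell(B_1)}a\Big)\le\int\mathbb E\exp\Big(\frac{\langle\mathbf u,B_1\rangle}\sigma-\frac{|\mathbf u|^2}{2\sigma^2}\Big)\,p^*(d\mathbf x)=1.$$

Given $v$, apply (8) to $f=-\ell/a$ with the drift $-v/a$, and multiply by $a^2$. This yields $-\mathbb EK\le a\,\mathbb E\ell(B_1-V/a)$. By concavity,

$$\mathbb E[\ell(B_1+V)-K]\le\mathbb E\big[\ell(B_1+V)+a\,\ell(B_1-V/a)\big]\le(1+a)\,\mathbb E\ell(B_1).$$

Take the supremum over $v$ and apply (8) to $f=\ell$. □

## C Proof of Theorem 1

Note that $0<a<\alpha<1$, because $\alpha=a/(1-h\beta)$.

### C.1 Proof of (6)

Lemma 1 and the inequality $s\le\exp(s)-1$ give

$$0\le\beta(1-a)\,\mathbb E\big[|\mathbf u|^2\mid\mathbf x^*\big]\le\mathbb E[L\mid\mathbf x^*]. \tag{9}$$

Average over $\mathbf x^*$ and use (4). □

### C.2 Proof of (5)

We may assume $\eta<\frac12$. Put $t:=\ln\frac1\eta>0$. Let $m:=\mathbb EL$ in cases (i) and (ii), and $m:=\mathbb E[L\mid\mathbf x^*]$ in case (iii). By (9), $m\ge0$. After multiplication by $n\beta(1-\alpha)$, the desired inequality becomes

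$$\beta(1-\alpha)|\mathbf u|^2\le(1+\alpha)m+2t. \tag{10}$$

If $\mathbb EL=0$, then $\mathbf u=0$ almost surely by (9), and (10) holds. In general, Lemma 1 and Markov's inequality give $\beta(1-a)|\mathbf u|^2\le L+t$ with probability at least $1-\eta$. Since $a<\alpha$, it suffices to show that either $\mathbb EL=0$ or

$$\Pr[L>(1+a)m+t]\le\eta. \tag{11}$$

*Case (i).* The constant channel $\mathbf x\equiv\mathbf x^*$ in (1) gives $R(\beta)\le\beta\sigma^2$. Hence $\mathbb EL=0$.

*Case (ii).* The coordinates $y_i$ are independent, so every channel satisfies $I(\mathbf x;\mathbf y)\ge\sum_iI(x_i;y_i)$. The product of $n$ copies of an optimal scalar channel therefore minimizes (1). By the uniqueness of $Z$, the variable $L$ is a sum of $n$ i.i.d. integrable terms whose law does not depend on $n$. If their mean is zero, then $\mathbb EL=0$. Otherwise their mean is positive, and the law of large numbers gives (11) for all large $n$.

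*Case (iii).* Lemma 2 and Markov's inequality, applied conditionally on $\mathbf x^*$, give (11). □

## D Proof of Theorem 2

*Proof.* Set

$$\tau:=\frac{1-a}{4\beta},\qquad\varepsilon:=\frac1{2An},\qquad M^2:=\tau\ln\frac1\varepsilon.$$

Let the coordinates $x_i^*$ be independent, equal to $0$ with probability $1-\varepsilon$ and to each of $\pm M$ with probability $\varepsilon/2$.

We first identify $p^*$. From $(M^2/\tau)^k/k!\le\exp(M^2/\tau)=1/\varepsilon$ we get $\varepsilon M^{2k}\le k!\,\tau^k$. Together with $(2k)!\ge2^k(k!)^2$, this gives, for every real $s$,

$$\mathbb E\exp(sx_i^*)=1+\sum_{k\ge1}\frac{\varepsilon M^{2k}s^{2k}}{(2k)!}\le\exp(\tau s^2/2).$$

Hence, for every fixed $\mathbf z\in\mathbb R^n$,

$$\mathbb E\exp\big(2\beta\langle\mathbf z,\mathbf y\rangle-\beta|\mathbf z|^2\big)\le\exp\big((2\beta^2(\tau+\sigma^2)-\beta)|\mathbf z|^2\big)=\exp\big(-\tfrac12\beta(1-a)|\mathbf z|^2\big).$$

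By Jensen's inequality, every $q$ satisfies

$$\mathbb E[-\ln Z_q(\mathbf y)]-\beta\,\mathbb E|\mathbf y|^2\ge-\ln\int\exp\big(-\tfrac12\beta(1-a)|\mathbf z|^2\big)\,q(d\mathbf z).$$

The right side is positive unless $q=\delta_0$, and for $q=\delta_0$ the left side is zero. By (3), $p^*=\delta_0$. Consequently $\mathbf x=0$ and $R(\beta)/\beta-\sigma^2=\varepsilon M^2$.

The event in the theorem is now $|\mathbf x^*|^2>M^2/2+C$. For large $n$ we have $M^2>2C$, so this event occurs whenever some coordinate of $\mathbf x^*$ is nonzero. That has probability $1-(1-\varepsilon)^n\ge1-\exp(-\frac1{2A})$. □
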